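# Critical coefficient contrasts for the convergence of the Interface Control Domain Decomposition (ICDD) method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of GMRES iterations, in the Euclidean norm and in the worst case over right-hand sides, for the interface system of the ICDD method. The equation is $-\nabla\cdot(\nu\nabla u)=f$ on two overlapping rectangles, discretized by conforming triangular $hp$ elements, and $1\le\nu\le\kappa$. Suppose that $\nu$ is constant on each triangle of a fixed mesh. We prove that the count stays bounded under uniform refinement at fixed degree if $\kappa<3+2\sqrt2\approx5.83$. On the fixed mesh, with Gauss–Lobatto interface nodes, it stays bounded as the degree increases if $\kappa<\cot^2(\pi/16)\approx25.27$. Neither number can be improved. From the critical value on, two materials whose common boundary has a corner on an interface make GMRES stagnate completely for arbitrarily many steps. This disproves the mesh independence recently stated for general bounded coefficients. We also find the law that replaces it. For every $\kappa>3+2\sqrt2$, on sufficiently fine meshes that resolve our example, the worst count over all measurable coefficients has exact order $\sqrt{\delta^{-1}\log(1/h)}$, where $\delta$ is the overlap width. The results also apply to the Substructured Restricted Additive Schwarz (SRAS) method.

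## 1. Introduction

A basic requirement on a domain decomposition method is that its iteration count should not grow when the discretization is refined. For overlapping Schwarz methods with a fixed overlap, this is classical in the energy norm [17, 24]. Non-symmetric variants, however, are normally accelerated by GMRES in the Euclidean norm of the nodal values, to which the energy theory does not apply directly.

The *Interface Control Domain Decomposition* (ICDD) method [11] is of this kind. Its unknowns are Dirichlet data on the internal boundaries of the subdomains, and its residual is the mismatch between the local solutions on those boundaries. For conforming meshes it coincides with the SRAS method of [9]; see [12, App. A.1].

Discacciati, Gervasio and Quarteroni [12] recently analyzed ICDD for two rectangular subdomains and bounded, possibly discontinuous coefficients. They state that $\mathcal O(\delta^{-1}p^{3/2}\log p)$ iterations suffice for every right-hand side, independently of the mesh size $h$. Their experiments suggest that the dependence on the degree $p$ can be removed as well.

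In this paper, we determine how far these two independence properties extend, for diffusion problems without a reaction term. Iteration counts are always worst-case counts over right-hand sides.

For coefficients that are constant on the triangles of a fixed mesh, each property has a critical contrast (Theorem 8). It is $3+2\sqrt2$ for $h$-refinement and $\cot^2(\pi/16)$ for $p$-refinement. Below it, the count is bounded for every arrangement of the materials. At or above it, a fixed two-material coefficient makes GMRES stagnate for a number of steps that tends to infinity. The overlap is fixed and the eigenvalues remain in a fixed positive interval. In particular, Theorems 1 and 6 and Corollary 8 of [12] need an additional hypothesis on the coefficient.

We then quantify the loss (Theorem 10). Above the first critical contrast, the worst count over coefficients has exact order $\sqrt{\delta^{-1}\log(1/h)}$ as $h\to0$, on meshes that resolve the example. Above the second, we prove only that its order lies between $\sqrt{\log p}$ and $\log p$.

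The two numbers have a simple origin. Near a corner of the material boundary, solutions behave like $r^\alpha$. A Dirichlet datum of height one and width $\eta$, placed next to such a corner, reaches the other interface with amplitude $\eta^\alpha$. Its normalized Euclidean norm is of order $\eta^{1/2}$ for quasi-uniform nodes, and $\eta^{1/4}$ for Gauss–Lobatto nodes, which cluster at the corner. The critical contrasts are those at which $\alpha$ can first reach $1/2$ and $1/4$. The gain for $p$-refinement is related to the doubled convergence rate of the $p$-version for corner singularities [2].

The gap between energy and Euclidean norms has been studied before. Cai and Zou [8] showed by examples that the standard GMRES theory cannot give optimal Euclidean bounds for additive Schwarz. Comparison of norms, as in Sarkis and Szyld [22], limits the loss to $\mathcal O(\log(1/h))$ iterations. Neither result shows that the count actually grows. For general matrices, eigenvalues do not control GMRES [14], and a stagnation example in an abstract operator preconditioning framework is given in [19]. Here the matrices come from one fixed scalar elliptic problem.

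On the analytic side, the $L^2$ Dirichlet problem is known to be ill-posed for some rough anisotropic coefficients [7]. The smallest exponent $\alpha$ at a given scalar contrast is due to Piccinini and Spagnolo [21]; see also [16, 20]. Our corner is one half of their extremal checkerboard.

Section 2 introduces the method, a weighted trace estimate and the two-material example. Section 3 analyzes the interface matrices, and Section 4 contains the results on GMRES. Technical proofs are collected in the Appendix.

## 2. The ICDD coupling method

### 2.1 Formulation

Let $\Omega=(-1,1)\times(0,1)$ and $0<\delta\le1/2$. The subdomains and their interfaces are the following subsets of $\Omega$:
$$
\Omega_1=\{x<\delta/2\},\quad \Omega_2=\{x>-\delta/2\},\quad \Gamma_1=\{x=\delta/2\},\quad \Gamma_2=\{x=-\delta/2\}.
$$
We consider $-\nabla\cdot(\nu\nabla u)=f$ in $\Omega$, with $u=0$ on $\partial\Omega$, $f\in L^2(\Omega)$ and $1\le\nu\le\kappa$. Thus $\kappa$ bounds the *contrast* $\sup\nu/\inf\nu$. We put $a(u,u')=\int\nu\nabla u\cdot\nabla u'$, and call weak solutions of the homogeneous equation *$\nu$-harmonic*.

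Let $\Gamma=\Gamma_1\cup\Gamma_2$ and $\Lambda=H^{1/2}_{00}(\Gamma_1)\times H^{1/2}_{00}(\Gamma_2)$. For $\zeta\in\Lambda$, let $u_k^\zeta\in H^1(\Omega_k)$ be $\nu$-harmonic, equal to $\zeta_k$ on $\Gamma_k$ and zero on the rest of $\partial\Omega_k$. The ICDD equation is
$$
(I-K)\lambda=\chi,\qquad K\zeta=\big(u_2^\zeta|_{\Gamma_1},\,u_1^\zeta|_{\Gamma_2}\big).
$$
Here $\chi_k$ is the trace on $\Gamma_k$ of the solution in $H_0^1(\Omega_{3-k})$ with load $f$.

### 2.2 Weighted $L^2$ estimates of the internal trace

Fix a conforming triangulation $\mathcal T_0$ of $\Omega$ whose edges cover $\Gamma$, and let $r$ be the distance to the set of its vertices. For $0<b\le1/2$ define
$$
\|\zeta\|_{(b)}^2=\int_\Gamma \zeta^2\,r^{2b-1}.
$$
The value $b=1/2$ gives the $L^2$ norm. Since $H^{1/2}(\Gamma_k)$ embeds in every $L^q$ with $q<\infty$,
$$
\|\zeta\|_{(b')}\le C\|\zeta\|_{(b)}\le C\|\zeta\|_\Lambda\qquad(0<b\le b'\le1/2).\tag{1}
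$$

Generic constants $C,c>0$ may depend on $\mathcal T_0$, $\delta$, $\kappa$ and $b$, and on $p$ when $p$ is fixed. They do not depend on the particular $\nu$ or on the refinement level. Constants written $C_\kappa,c_\kappa$ depend only on $\kappa$.

**Assumption 1.** The coefficient $\nu$ is constant on each triangle of $\mathcal T_0$.

We set
$$
\alpha_\kappa=\frac4\pi\arctan\kappa^{-1/2}\in(0,1].
$$

**Theorem 1.** *Let Assumption 1 hold, and let $0<b\le1/2$ with $b<\alpha_\kappa$. Then $\|K\zeta\|_\Lambda\le C\|\zeta\|_{(b)}$ for all $\zeta\in\Lambda$.*

**Proof.** See Appendix A.1. ∎

### 2.3 A two-material coefficient

We add one triangular tooth to a straight jump in the middle of the overlap. For $0<\alpha\le1$, let
$$
\widetilde\Omega_1=\{x<0\}\cup\{x+|y-\tfrac12|<\delta/2\},\qquad
\nu_\alpha=\begin{cases}\cot^2(\pi\alpha/4)&\text{in }\widetilde\Omega_1,\\ 1&\text{elsewhere.}\end{cases}
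$$
The contrast of $\nu_\alpha$ is at most $\kappa$ exactly when $\alpha\ge\alpha_\kappa$, and our constants are uniform in that range. Whenever $\nu_\alpha$ is used, $\mathcal T_0$ is assumed to resolve $\widetilde\Omega_1$, so that Assumption 1 holds.

The tip $P=(\delta/2,1/2)$ of the tooth lies on $\Gamma_1$. Choose $R<\delta/2$ so small that $r$ is the distance to $P$ in $B_R(P)$. Let $\theta$ be the polar angle at $P$, measured from the axis of the tooth, and put
$$
\Theta(\theta)=\begin{cases}\cos\alpha\theta,&|\theta|\le\pi/4,\\ \cot(\pi\alpha/4)\,\sin\big(\alpha(\pi/2-|\theta|)\big),&\pi/4\le|\theta|\le\pi/2.\end{cases}
$$
Both $\Theta$ and $\nu_\alpha\Theta'$ are continuous. Hence $r^{\pm\alpha}\Theta$ are $\nu_\alpha$-harmonic in $B_R(P)\cap\Omega_1$ and vanish on its straight side away from $P$.

As in the dual singular function method [5], define
$$
w=\psi r^{-\alpha}\Theta+w_0,\qquad v=(0,\,w|_{\Gamma_2})\in\Lambda.
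$$
Here $\psi$ is a smooth radial cutoff supported in $B_R(P)$ and equal to one near $P$. The correction $w_0\in H^1_0(\Omega_1)$ is chosen to make $w$ $\nu_\alpha$-harmonic in $\Omega_1$.

For a real polynomial $s$, let $|s|$ be the Euclidean norm of its coefficients. Set
$$
d_m(\alpha)=\min\big\{\|s(K)v\|_{L^2(\Gamma)}:\ \deg s<m,\ |s|=1\big\}.
$$

**Lemma 2.** *Let $\nu=\nu_\alpha$, and fix a nonzero $\phi\in C_c^\infty(1,2)$ with $\phi\ge0$. There is $A_\alpha>0$, continuous in $\alpha$, such that the data*
$$
\zeta_\eta=\big(A_\alpha\eta^{-\alpha}\phi((y-\tfrac12)/\eta),\ 0\big),\qquad 0<\eta\le R/4,
$$
*satisfy*
$$
\|\zeta_\eta\|_{(b)}\le C\eta^{b-\alpha},\qquad \|K\zeta_\eta-v\|_\Lambda\le C\eta.\tag{2}
$$
*Moreover, $d_m(\alpha)>0$ for every $m$.*

**Proof.** The first estimate follows by scaling. For the second, take a functional $g$ of norm one on $H^{1/2}_{00}(\Gamma_2)$. Let $z\in H^1_0(\Omega_1)$ solve $a(z,\varphi)=\langle g,\varphi|_{\Gamma_2}\rangle$ for all $\varphi\in H_0^1(\Omega_1)$.

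Suppose $\zeta_1$ is smooth and vanishes near the vertices. Testing with $u_1^\zeta$ minus a local extension of $\zeta_1$ gives
$$
\langle g,u_1^\zeta|_{\Gamma_2}\rangle=-\int_{\Gamma_1}\nu\,\partial_xz\;\zeta_1.\tag{3}
$$
This identity holds for every $\nu$ satisfying Assumption 1.

We separate variables in $B_R(P)\cap\Omega_1$. The exponents $\mu>0$ of the even modes solve $\cot^2(\pi\mu/4)=\cot^2(\pi\alpha/4)$. Those of the odd modes solve $\sin(\pi\mu/2)=0$. The two smallest exponents are therefore $\alpha$ and $2$.

Thus $z=c_1r^\alpha\Theta+z'$, where the energy of $z'$ in $B_t(P)$ is at most $Ct^4$. The gradient estimate for harmonic functions, after odd reflection, gives $|\nabla z'|\le Cr$ on $\Gamma_1\cap B_{R/2}(P)$. Green's formula outside a small half-disc, and orthogonality of the modes, give
$$
\langle g,w|_{\Gamma_2}\rangle=\int_{r=t}\nu\,(w\,\partial_rz-z\,\partial_rw)=2\alpha c_1\int_{-\pi/2}^{\pi/2}\nu\Theta^2\,d\theta .
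$$
Consequently, on $\Gamma_1\cap B_{R/2}(P)$,
$$
-\nu\,\partial_xz=c_\alpha\langle g,w|_{\Gamma_2}\rangle\, r^{\alpha-1}+\mathcal O(r),\qquad c_\alpha=\frac{\cot(\pi\alpha/4)}{2\int\nu\Theta^2d\theta}.
$$
Choose $A_\alpha$ so that $A_\alpha c_\alpha\int\phi(t)t^{\alpha-1}dt=1$. Then (3) gives $\|K\zeta_\eta-v\|_\Lambda\le C\eta^{2-\alpha}\le C\eta$.

For the last assertion, note that a $\nu$-harmonic function in $\Omega_k$ that vanishes on an open set is zero. Indeed, it is harmonic in each triangle, and zero Cauchy data propagate across edges. If $K\zeta=0$, then $u_1^\zeta$ vanishes to the left of $\Gamma_2$ and $u_2^\zeta$ to the right of $\Gamma_1$. Hence $K$ is injective.

Suppose that $s(K)v=0$ with $s\neq0$. By injectivity we may assume $s(0)\ne0$, so $v=K\xi$ for some $\xi\in\Lambda$. Then $w$ and $u_1^\xi$ have the same trace on $\Gamma_2$. They agree to the left of $\Gamma_2$, and hence in $\Omega_1$. This is impossible because $w\notin H^1(\Omega_1)$. ∎

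**Remark 1.** The condition $b<\alpha_\kappa$ in Theorem 1 is sharp. If $b>\alpha$, then $\|\zeta_\eta\|_{(b)}\to0$ while $K\zeta_\eta\to v\ne0$. If $b=\alpha$, average $N$ such data with distinct small dyadic values of $\eta$. Their supports are disjoint, so the average has norm $\mathcal O(N^{-1/2})$.

In particular, $K$ is unbounded on $L^2(\Gamma)$ when $\alpha\le1/2$, whereas [12, Theorem 1] asserts that it is a contraction. The proof there, which follows ideas of [18], compares $\int u\,\partial_xu$ with $\int\nu u\,\partial_xu$ through the bounds on $\nu$. That step can fail when $\nu$ depends on $y$, because $u\,\partial_xu$ need not have one sign.

### 2.4 Discretization and algebraic form

Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise polynomials of degree $p$, and let $\Lambda_h\subset\Lambda$ be the space of their traces. As in [12], the nodes on each edge are the Legendre–Gauss–Lobatto (LGL) nodes. All integrals are exact.

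**Assumption 2.** The discretization is refined in one of two ways.

- **(h)** The degree is fixed, and $\mathcal T_0$ is refined by repeatedly dividing every triangle into four similar ones. We set $\varepsilon=h$ and $\beta=1/2$.
- **(p)** The mesh is $\mathcal T_0$, and $p\ge2$ tends to infinity. We set $\varepsilon=p^{-2}$ and $\beta=1/4$.

This assumption is in force from now on, and we keep the subscript $h$ in both cases. The length $\varepsilon$ is the order of the node spacing next to a vertex.

Replacing $u_k^\zeta$ by its Galerkin approximation defines $K_h:\Lambda_h\to\Lambda_h$, with nodal matrix $\mathsf K$. The ICDD system is
$$
\mathsf\Sigma\boldsymbol\lambda=\boldsymbol\chi,\qquad \mathsf\Sigma=\mathsf I-\mathsf K.\tag{4}
$$
We write $\|\zeta\|_2$ for the Euclidean norm of the nodal values of $\zeta\in\Lambda_h$.

Let $\mathcal H_k\zeta_k$ be the function of least energy in $V_h$ with trace $\zeta_k$ on $\Gamma_k$. Put
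$$
\|\zeta\|_{E,h}^2=\sum_{k=1}^2a(\mathcal H_k\zeta_k,\mathcal H_k\zeta_k).
$$
The analogous norm $\|\cdot\|_E$, defined with $H^1_0(\Omega)$, is equivalent to $\|\cdot\|_\Lambda$. Clearly $\|\zeta\|_E\le\|\zeta\|_{E,h}$.

**Lemma 3.** *For $\zeta\in\Lambda_h$,*
$$
c\|\zeta\|_{(\beta)}\le\varepsilon^\beta\|\zeta\|_2\le C\|\zeta\|_{(\beta)},\qquad \|\zeta\|_{E,h}\le C\|\zeta\|_2.\tag{5}
$$
*Let $D\in\{\Omega,\Omega_1,\Omega_2\}$, and let $z\in H_0^1(D)$ be of class $H^2$ on each triangle of $\mathcal T_0$ away from its vertices. Then some $z_h\in V_h\cap H^1_0(D)$ satisfies*
$$
\|\nabla(z-z_h)\|_{L^2(D)}\le C\|\nabla z\|_{L^2(r<2\varepsilon)}+C\varepsilon^{2\beta}\|r^{1-2\beta}\nabla^2z\|_{L^2(r>\varepsilon)},\tag{6}
$$
*where $\nabla^2$ is taken triangle by triangle.*

**Proof.** See Appendix A.2. ∎

## 3. Spectral properties of the ICDD matrices

We first locate the eigenvalues of $\mathsf\Sigma$. We then study the powers of $\mathsf K$ in the Euclidean norm, where the critical contrasts appear.

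### 3.1 Analysis in the energy inner product

The following lemma is a form of Lions' description of the Schwarz method by projections [17]. It holds for every measurable $\nu$ with $1\le\nu\le\kappa$.

**Lemma 4.** *The operators $K$ and $K_h$ are self-adjoint for $\|\cdot\|_E$ and $\|\cdot\|_{E,h}$, respectively. Their norms are at most a constant $\rho\in(0,1)$ independent of $\nu$ and $\varepsilon$. In particular, the eigenvalues of $\mathsf\Sigma$ lie in $[1-\rho,1+\rho]$.*

**Proof.** The function $\mathcal H_k\xi_k$ is $a$-orthogonal to every element of $V_h$ that vanishes on $\Gamma_k$. One such element is $\mathcal H_k(K_h\zeta)_k-\mathcal H_{3-k}\zeta_{3-k}$. Therefore
$$
(K_h\zeta,\xi)_{E,h}=a(\mathcal H_2\zeta_2,\mathcal H_1\xi_1)+a(\mathcal H_1\zeta_1,\mathcal H_2\xi_2),
$$
which is symmetric.

Every $u\in V_h$ splits as $u_1+u_2$, with $u_k\in V_h\cap H_0^1(\Omega_k)$ and $a(u_2,u_2)\le C_0a(u,u)$, for a uniform $C_0\ge2$. In case (h), one multiplies by a cutoff and interpolates [24]. In case (p), by [23], $u$ is the sum of a piecewise linear function and functions supported in vertex patches, with energies bounded independently of $p$. Each patch lies in one subdomain, and the linear part splits as in case (h).

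Let $w_k=\mathcal H_k\zeta_k$, and let $\Pi$ be the $a$-orthogonal projection onto $V_h\cap H_0^1(\Omega_2)$. Splitting $w_1=u_1+u_2$ gives $\|w_1\|_a^2=a(\Pi w_1,u_2)$, so $\|\Pi w_1\|_a^2\ge\|w_1\|_a^2/C_0$. Since $\Pi w_2=0$,
$$
|a(w_1,w_2)|\le(1-1/C_0)^{1/2}\|w_1\|_a\|w_2\|_a.
$$
This proves the bound for $K_h$. The same argument in $H^1_0(\Omega)$ applies to $K$. ∎

By (1), (5) and Lemma 4, every polynomial $q$ satisfies
$$
\|q(\mathsf K)\|_2\le C\varepsilon^{-\beta}\max_{t\in\operatorname{spec}\mathsf K}|q(t)|.\tag{7}
$$

### 3.2 Analysis in the Euclidean norm

The next estimate is what allows us to remove the factor $\varepsilon^{-\beta}$.

**Lemma 5.** *Let Assumption 1 hold, and let $0<b\le\beta$ with $b<\alpha_\kappa$. Then*
$$
\|(K_h-K)\zeta\|_{(b)}\le C\varepsilon^b\|\zeta\|_{E,h}\qquad(\zeta\in\Lambda_h).
$$

**Proof.** See Appendix A.3. ∎

For such $b$, combine Theorem 1 and Lemmas 4 and 5 with the identity $K_h^n-K^n=\sum_{j<n}K^j(K_h-K)K_h^{n-1-j}$. We obtain
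$$
\|K^n\zeta\|_{(b)}\le C\rho^n\|\zeta\|_{(b)},\qquad
\|(K_h^n-K^n)\zeta\|_{(b)}\le Cn\rho^n\varepsilon^b\|\zeta\|_{E,h},\tag{8}
$$
for $\zeta\in\Lambda$ and $\zeta\in\Lambda_h$, respectively.

**Theorem 6.**

*(a) If Assumption 1 holds and $\alpha_\kappa>\beta$, then $\|\mathsf K^n\|_2\le Cn\rho^n$ for all $n\ge1$.*

*(b) Let $\nu=\nu_\alpha$ with $\alpha_\kappa\le\alpha\le\beta$, and put $b=\alpha_\kappa/2$. For all small $\varepsilon$ there is $\zeta_h\in\Lambda_h$ such that*
$$
\|\zeta_h\|_{(\beta)}+\sup_{j\ge1}\|K_h^j\zeta_h-K^{j-1}v\|_{(\beta)}\le C\omega,\qquad
\omega=\begin{cases}\varepsilon^{b(\beta-\alpha)/3},&\alpha<\beta,\\ (\log(1/\varepsilon))^{-1/2},&\alpha=\beta.\end{cases}\tag{9}
$$
*In particular, $\|\mathsf\Sigma\|_2\to\infty$ as $\varepsilon\to0$.*

**Proof.** (a) Take $b=\beta$ in (8), and use $\varepsilon^\beta\|\zeta\|_{E,h}\le C\|\zeta\|_{(\beta)}$, which follows from (5).

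(b) Let $\varepsilon^{b/3}\le\eta\le\varepsilon^{b/6}$. Multiply the first component of $\zeta_\eta$ by a smooth bump in $x$, equal to one on $\Gamma_1$ and supported within distance $\eta$ of it. The resulting function has trace $\zeta_\eta$ on $\Gamma$, vanishes for $r<\eta$, and has $H^2$ norm at most $C\eta^{-2}$.

Approximate this function by (6), and let $\zeta_{\eta,h}$ be the trace of the approximation. Then
$$
\|\zeta_{\eta,h}\|_{E,h}\le C\eta^{-2},\qquad \|\zeta_{\eta,h}-\zeta_\eta\|_\Lambda\le C\varepsilon^{2\beta}\eta^{-2}\le C\eta.
$$
By (1), (2), (8) and Lemma 4,
$$
\sup_{j\ge1}\|K_h^j\zeta_{\eta,h}-K^{j-1}v\|_{(\beta)}\le C(\varepsilon^b\eta^{-2}+\eta)\le C\eta.
$$
If $\alpha<\beta$, take $\eta=\varepsilon^{b/3}$. If $\alpha=\beta$, average over the dyadic values of $\eta$ in the admissible range, as in Remark 1. There are at least $c\log(1/\varepsilon)$ of them. The last assertion follows from (5), (9) and $v\neq0$. ∎

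## 4. Convergence of GMRES iterations for the ICDD interface system

The GMRES residuals for (4) satisfy
$$
\|\mathbf r^{(m)}\|_2=\min\big\{\|q(\mathsf K)\mathbf r^{(0)}\|_2:\ \deg q\le m,\ q(1)=1\big\}.
$$
For a tolerance $0<\tau<1$, let $N_\tau$ be the least $m$ such that $\|\mathbf r^{(m)}\|_2\le\tau\|\mathbf r^{(0)}\|_2$ for every $\mathbf r^{(0)}$. Let the *stagnation length* $S$ be the largest $m$ such that $\mathbf r^{(m)}=\mathbf r^{(0)}$ for some $\mathbf r^{(0)}\neq0$. Then $N_\tau>S$ for every $\tau$.

Every vector occurs as $\mathbf r^{(0)}$ for some $f\in L^2(\Omega)$ and the zero initial guess. To see this, choose $u_h\in V_h$ with traces $\mathsf\Sigma^{-1}\mathbf r^{(0)}$. Then define $f\in V_h$ by $\int f\varphi=a(u_h,\varphi)$ for all $\varphi\in V_h$.

### 4.1 The critical contrasts

Complete stagnation is equivalent to a system of quadratic equations for the initial residual [26]. The next lemma solves that system near a small vector whose iterates are large and independent.

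**Lemma 7.** *Let $\mathsf K$ act on a real inner product space, and put $x_j=\mathsf K^jx$. Suppose that, for some $d,M>0$,*
$$
\|x_j\|\le M\quad(1\le j\le2m),\qquad \Big\|\sum_{j=1}^ma_jx_j\Big\|\ge d\,|a|\quad(a\in\mathbb R^m),\qquad \|x\|\le\frac{d^4}{48m^2M^3}.
$$
*Then there is $\xi\ne0$ with $(\xi,\mathsf K^j\xi)=\|\xi\|^2$ for $0\le j\le m$. Hence $\|q(\mathsf K)\xi\|\ge\|\xi\|$ whenever $\deg q\le m$ and $q(1)=1$.*

**Proof.** Note that $d\le M$, and put $t=d^2/(6m^{3/2}M^2)$. For $|a|\le t$, set $y=\sum_ja_jx_j$ and $\xi=x+y$. Then $\|\mathsf K^jy\|\le\sqrt m\,Mt\le M$ for $0\le j\le m$. For $1\le j\le m$ define
$$
F_j(a)=(\xi,\mathsf K^j\xi)-\|\xi\|^2=(y,x_j)+\big[(x,\mathsf K^j\xi)+(y,\mathsf K^jy)-\|\xi\|^2\big].
$$
The bracket has modulus at most $4M\|x\|+3mM^2t^2$. On the sphere $|a|=t$ we therefore have
$$
a\cdot F(a)\ge d^2t^2-\sqrt m\,t\,\big(4M\|x\|+3mM^2t^2\big)\ge0.
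$$
By Brouwer's theorem, $F$ has a zero in the closed ball. The corresponding $\xi$ is nonzero, since $\|\mathsf K\xi\|\ge d-\sqrt m\,Mt>0$. Finally, $(\xi,q(\mathsf K)\xi)=q(1)\|\xi\|^2$, and the Cauchy–Schwarz inequality gives the last assertion. ∎

We can now prove the first main result. Put
$$
\kappa_*=\cot^2\frac{\pi\beta}4=\begin{cases}3+2\sqrt2&\text{in case (h)},\\ \cot^2(\pi/16)&\text{in case (p)}.\end{cases}
$$

**Theorem 8.** *Fix $\delta$ and $\mathcal T_0$, and let Assumption 2 hold.*

*(a) If Assumption 1 holds and $\kappa<\kappa_*$, then $\|\mathbf r^{(m)}\|_2\le Cm\rho^m\|\mathbf r^{(0)}\|_2$ for all $m\ge1$. Thus $N_\tau$ stays bounded as $\varepsilon\to0$.*

*(b) If $\nu=\nu_\alpha$ has contrast at least $\kappa_*$ and is resolved by $\mathcal T_0$, then $S\to\infty$ as $\varepsilon\to0$. Thus $N_\tau\to\infty$ for every $\tau<1$.*

**Proof.** The condition $\kappa<\kappa_*$ is equivalent to $\alpha_\kappa>\beta$. So (a) follows from Theorem 6(a) with $q(t)=t^m$.

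In (b) we have $\alpha\le\beta$. We apply Lemma 7 with the norm $\varepsilon^\beta\|\cdot\|_2$ and the vector $x=\zeta_h$ of Theorem 6(b). By (5), (9) and Lemma 4, we may take $M=C$. By (1), the second hypothesis holds with $d=c\,d_m(\alpha)-C\sqrt m\,\omega$, provided this is positive. Since $d_m(\alpha)\le C$, all the hypotheses follow from a single smallness condition:
$$
\omega\le c\,m^{-2}d_m(\alpha)^4\quad\Longrightarrow\quad S\ge m.\tag{10}
$$
For each fixed $m$, this condition holds for small $\varepsilon$, because $d_m(\alpha)>0$ and $\omega\to0$. ∎

**Remark 2.** In case (b), restarted GMRES with any fixed restart length never moves from its initial guess, for suitable data on all sufficiently fine discretizations. The dual ICDD matrix of [12] is $\mathsf I-\mathsf K^2$, so it has the same critical contrasts.

In case (h), the proof also works with the $L^2(\Gamma)$ inner product. With $m=1$ it gives $\xi\ne0$ such that $\xi^T\mathsf M_\Gamma\mathsf\Sigma\xi=0$, where $\mathsf M_\Gamma$ is the interface mass matrix. So the weak ICDD matrix $\mathsf M_\Gamma\mathsf\Sigma$ need not be positive real, contrary to [12, Theorem 6].

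**Remark 3.** The stagnating data depend on the discretization. For a fixed load with $\chi\ne0$, the discrete right-hand sides are bounded in $\|\cdot\|_{E,h}$ and converge to $\chi$. With the zero initial guess, (1), (5) and Lemma 4 then give a bounded count. Theorem 8(b) is therefore consistent with the experiments of [12].

### 4.2 Growth of the number of iterations

To use (10) quantitatively, we need a lower bound for $d_m$. The spectrum of $K$ is not explicit for the tooth. We continue the problem analytically in $\alpha$ and compare it with the constant coefficient case $\alpha=1$, in the spirit of Herman's subharmonicity method [15].

**Lemma 9.** *For $\kappa>1$ and $m\ge1$,*
$$
\int_{\alpha_\kappa}^1\log^+\frac1{d_m(\alpha)}\,d\alpha\le C_\kappa\,\delta m^2+Cm.
$$

**Proof.** See Appendix A.4. ∎

**Theorem 10.** *Fix $\delta$, $\mathcal T_0$ and $\tau$, and let Assumption 2 hold. In (a) and (b), let $\mathcal T_0$ resolve $\widetilde\Omega_1$.*

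*(a) Let $\kappa>\kappa_*$. For every sufficiently small $\varepsilon$, there is a coefficient $\nu_\alpha$ of contrast at most $\kappa$, with $\alpha$ possibly depending on $\varepsilon$, for which*
$$
S\ge c_\kappa\sqrt{\delta^{-1}\log(1/\varepsilon)}.
$$

*(b) For almost every fixed $\alpha\in(0,\beta)$ there is $c(\alpha)>0$ such that, for $\nu=\nu_\alpha$ and all sufficiently small $\varepsilon$,*
$$
S\ge c(\alpha)\frac{\sqrt{\log(1/\varepsilon)}}{\log\log(1/\varepsilon)}.
$$

*(c) Let $\kappa\ge1$. In case (h), for all sufficiently small $h$ and all measurable $\nu$ with $1\le\nu\le\kappa$,*
$$
N_\tau\le C_\kappa\sqrt{\delta^{-1}\log(1/h)}.
$$
*In case (p), the same coefficients satisfy $N_\tau\le C\log(p/\tau)$.*

**Proof.** (a) On $I=[\alpha_\kappa,(\alpha_\kappa+\beta)/2]$ we have $\omega\le\varepsilon^{\gamma}$, where $\gamma=\alpha_\kappa(\beta-\alpha_\kappa)/12$. By Lemma 9, for each $m$ some $\alpha\in I$ satisfies $\log^+(1/d_m(\alpha))\le C_\kappa\delta m^2+Cm$. After enlarging the constants, the condition in (10) holds as soon as
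$$
\gamma\log(1/\varepsilon)\ge C_\kappa\delta m^2+Cm.
$$
For small $\varepsilon$, this allows $m=\lceil c_\kappa\sqrt{\delta^{-1}\log(1/\varepsilon)}\,\rceil$.

(b) By Lemma 9, the series $\sum_{i\ge1}i^{-2}4^{-i}\log^+(1/d_{2^i}(\alpha))$ is locally integrable on $(0,1]$. It is therefore finite almost everywhere. Since $d_m$ is nonincreasing in $m$, for almost every $\alpha$ we have $\log^+(1/d_m)\le C(\alpha)m^2\log^2m$ for all $m\ge2$. Now apply (10).

(c) The bound in case (p) follows from (7) with $q(t)=t^m$. In case (h), we use energy decay across thin layers, as in [3], and keep track of determinants.

Let $u$ be a discrete $\nu$-harmonic extension in $\Omega_1$, and put $Q_s(u)=\int_{x<s}\nu|\nabla u|^2$. Consider a layer $L=\{s<x<s+1/n\}\subset\Omega_1$. Let $\psi(x)$ be a rescaled smooth cutoff that passes from one to zero in the middle third of $L$.

Let $I_h$ be the nodal interpolant. If $nh$ is small, then $I_h(\psi u)$ equals $u$ to the left of $L$ and zero to its right. The interpolation and inverse estimates give
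$$
\|\nabla(\psi u-I_h(\psi u))\|_{L^2(L)}\le Cnh\big(\|\nabla u\|_{L^2(L)}+n\|u\|_{L^2(L)}\big).
$$
Assume also that $Cnh\le1$. Suppose $u$ has mean zero on each of the $n$ squares that make up $L$. Poincaré's inequality then bounds $\|\nabla I_h(\psi u)\|_{L^2(L)}$ by an absolute multiple of $\|\nabla u\|_{L^2(L)}$.

The equation $a(u,I_h(\psi u))=0$ now gives $Q_s(u)\le C_\kappa(Q_{s+1/n}(u)-Q_s(u))$. Equivalently,
$$
Q_s(u)\le\mu\,Q_{s+1/n}(u),
$$
with $\mu\in(0,1)$ depending only on $\kappa$.

Let $W$ be any $2n$-dimensional space of discrete extensions. On $W$ we have $Q_s\le Q_{s+1/n}$, and the factor $\mu$ is gained on a subspace of dimension at least $n$. By the min–max principle, $\det Q_s\le\mu^n\det Q_{s+1/n}$ in any fixed basis of $W$. The overlap contains $\lfloor\delta n\rfloor$ disjoint layers, so
$$
\det Q_{-\delta/2}\le\mu^{n\lfloor\delta n\rfloor}\det Q_{\delta/2}.\tag{11}
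$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\zeta_1\mapsto(K_h\zeta)_2$ in the energy norms. By Lemma 4, $\sigma_1\le\rho$ and the nonzero eigenvalues of $\mathsf K$ are among the $\pm\sigma_j$.

Take for $W$ the span of the extensions of the first $2n$ normalized right singular vectors. In that basis, $\det Q_{\delta/2}\le1$. The trace and discrete extension theorems [24] show that $\xi=u|_{\Gamma_2}$ satisfies $a(\mathcal H_2\xi,\mathcal H_2\xi)\le CQ_{-\delta/2}(u)$. Hence (11) yields
$$
\prod_{j\le2n}\sigma_j^2\le C^n\mu^{\delta n^2}.
$$

Finally, let $q(t)=\prod_{j\le2n}(t^2-\sigma_j^2)/(1-\sigma_j^2)$. On the spectrum of $\mathsf K$, we have $|q|\le(1-\rho^2)^{-2n}\prod_{j\le2n}\sigma_j^2$. By (7),
$$
\|q(\mathsf K)\|_2\le h^{-1/2}C^n\mu^{\delta n^2}.
$$
Choose the least $n$ with $\mu^{\delta n^2}\le h$. Then $nh\to0$ and the right-hand side tends to zero, uniformly in $\nu$. Thus $N_\tau\le4n$ for small $h$. ∎

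## 5. Conclusions and future work

For coefficients that are constant on a fixed triangulation, the worst-case count of Euclidean GMRES for two-subdomain ICDD is independent of $h$ below contrast $3+2\sqrt2$. It is independent of $p$ below $\cot^2(\pi/16)$. One material corner on an interface shows that both values are optimal. Between them, the same problem has a bounded count under $p$-refinement and an unbounded count under $h$-refinement.

Above the first critical value, Theorem 10(a) and (c) match in both $h$ and $\delta$, once $h$ is small in terms of the other parameters. For almost every fixed supercritical contrast, the tooth requires $(\log(1/h))^{1/2+o(1)}$ iterations.

We have not closed the gap between $\sqrt{\log p}$ and $\log p$, and we have not treated simultaneous refinement in $h$ and $p$. The constant in Theorem 8(a) depends on $\mathcal T_0$, so that result makes no assertion about merely measurable coefficients of small contrast.

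## A. Appendix

In this appendix, $\|\cdot\|$ is the $L^2$ norm on the domain under consideration, and $\|\cdot\|_B$ is the $L^2$ norm on its intersection with $B$.

### A.1 Proof of Theorem 1

We use the sharp Wirtinger inequality of Piccinini and Spagnolo [21]. If $1\le\nu(\theta)\le\kappa$, and $\varphi$ is $2\pi$-periodic with $\int\nu\varphi=0$, then
$$
\int_0^{2\pi}\nu\varphi^2\le\alpha_\kappa^{-2}\int_0^{2\pi}\nu\varphi'^2.
$$

Let $z$ be $\nu$-harmonic with finite energy in a disc, and let $E(t)$ be its energy in the concentric disc $B_t$. Subtracting the weighted mean $\bar z$ on the circle, we obtain
$$
E(t)=\int_{\partial B_t}\nu(z-\bar z)\,\partial_rz\le\frac t{2\alpha_\kappa}E'(t).
$$
Hence
$$
\|\nabla z\|_{B_s}\le C(s/t)^{\alpha_\kappa}\|\nabla z\|_{B_t}\qquad(s\le t).\tag{12}
$$
By odd reflection, (12) also holds at a side or a corner of a rectangle on which $z$ vanishes.

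Let $g$ and $z$ be as in (3). Estimate (12) applies at each vertex on $\overline\Gamma_1$. At any other point of $\Gamma_1$, the coefficient is constant in a half-disc of radius $cr$. The gradient estimate for harmonic functions therefore gives $|\nabla z|\le Cr^{\alpha_\kappa-1}$ on $\Gamma_1$. By (3),
$$
|\langle g,u_1^\zeta|_{\Gamma_2}\rangle|\le C\Big(\int_{\Gamma_1}r^{2\alpha_\kappa-2b-1}\Big)^{1/2}\|\zeta\|_{(b)}.
$$
The integral is finite because $b<\alpha_\kappa$. Smooth data that vanish near the vertices are dense in $\Lambda$, so the estimate extends by (1). The other component of $K\zeta$ is treated in the same way. ∎

### A.2 Discrete norms and approximation

**Proof of (5).** In case (h), this follows by scaling and by extending $\zeta_k$ with zero nodal values.

In case (p), map an edge to $[-1,1]$, so that $r$ is comparable to $1-x^2$. Let $x_i=\cos\theta_i$ and $\omega_i$ be the LGL nodes and weights. We use these standard facts [4]:

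- the quadrature is exact up to degree $2p-1$, and $\int\zeta^2\le\sum_i\omega_i\zeta(x_i)^2$ for $\zeta\in\mathbb P_p$;
- $\omega_0=\omega_p=2/(p(p+1))$, and $\omega_i\le Cp^{-1}(1-x_i^2)^{1/2}$ for $0<i<p$;
- the angles $\theta_i$ are at least $c/p$ apart.

For $T(\theta)=\zeta(\cos\theta)$, the separation of the angles and Bernstein's inequality give
$$
\sum_iT(\theta_i)^2\le C\big(p\|T\|^2+p^{-1}\|T'\|^2\big)\le Cp\int\zeta^2(1-x^2)^{-1/2}.
$$
This is the bound $\varepsilon^\beta\|\zeta\|_2\le C\|\zeta\|_{(\beta)}$.

If $\zeta(\pm1)=0$, exactness of the quadrature gives the first relation below. Expansion in the functions $(1-x^2)L_k'$, with $L_k$ the Legendre polynomials, gives the second:
$$
\int\frac{\zeta^2}{1-x^2}=\sum_{0<i<p}\frac{\omega_i\zeta(x_i)^2}{1-x_i^2},\qquad \int\zeta'^2\le p^2\int\frac{\zeta^2}{1-x^2}.
$$
View these as bounds for the map from interior nodal values to $\zeta$. Interpolating each with the $L^2$ bound, at parameter $1/2$, gives
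$$
\int\frac{\zeta^2}{\sqrt{1-x^2}}+\frac1p\|\zeta\|_{H^{1/2}_{00}}^2\le C\sum_{0<i<p}\frac{\omega_i\zeta(x_i)^2}{\sqrt{1-x_i^2}}\le\frac Cp\|\zeta\|_2^2.
$$

An endpoint Lagrange function $l$ satisfies $\|l\|\le C/p$. The inverse inequality gives $\|l'\|\le Cp$, and hence $|l|\le C$. Splitting the integral at $1-x^2=p^{-2}$, we find $\int l^2(1-x^2)^{-1/2}\le C/p$. This completes the norm equivalence.

Now extend $\zeta_k$ to all edges of $\mathcal T_0$ by zero nodal values. On the boundary of a triangle, each vertex function has bounded $H^{1/2}$ norm, because the product of its $L^2$ and $H^1$ norms is bounded. So the extension has $H^{1/2}$ norm at most $C\|\zeta\|_2$ on each such boundary.

By [1], continuous piecewise polynomial data of degree $p$ on the boundary of a triangle have a lifting in $\mathbb P_p$ that is bounded from $H^{1/2}$ to $H^1$ uniformly in $p$. This gives $\|\zeta\|_{E,h}\le C\|\zeta\|_2$. ∎

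**Proof of (6).** Let $\mathcal E$ be the right-hand side of (6). Put $G=\psi(r)\nabla z$, where $\psi$ rises linearly from zero to one on $[\varepsilon,2\varepsilon]$ and is constant on either side. Then
$$
\|\nabla z-G\|+\varepsilon^{2\beta}\|r^{1-2\beta}\nabla G\|\le C\mathcal E.
$$

In case (h), Poincaré's inequality gives a piecewise constant field within $C\mathcal E$ of $\nabla z$. For $z\in H^1_0(D)$, the best gradient errors of conforming and of discontinuous piecewise linear approximation are equivalent [25]. This proves (6).

In case (p), we use three results whose constants are independent of $p$.

1. On a triangle with barycentric coordinates $\lambda_i$, the $L^2$ distance from $\varphi$ to $\mathbb P_{p-2}$ is at most $Cp^{-1}\big(\sum_{i<j}\int\lambda_i\lambda_j|\nabla\varphi|^2\big)^{1/2}$ [6].
2. On a triangle, there is a bounded operator $\mathcal R:(L^2)^2\to H^1$ that maps $\mathbb P_{p-2}^2$ into $\mathbb P_{p-1}$ and satisfies $\nabla\mathcal R\nabla z=\nabla z$ [10].
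3. Let $\psi_V$ be the hat function of a vertex $V$, with patch $\omega_V$, and let $y$ be a discontinuous piecewise polynomial of degree $p-1$. In the broken $H^1$ seminorm, the distance from $\psi_Vy$ to $V_h\cap H^1_0(\omega_V)$ is at most $C$ times its distance to $H_0^1(\omega_V)$ [13, Sect. 3].

Since $\lambda_i\lambda_j\le Cr$, the first result gives a piecewise polynomial field within $C\mathcal E$ of $\nabla z$. Applying $\mathcal R$ and adjusting constants gives a piecewise polynomial $y$ within $C\mathcal E$ of $z$ in the broken $H^1$ norm. Apply the third result with the competitor $\psi_Vz$, and sum over the vertices of $\overline D$. ∎

### A.3 Proof of Lemma 5

It suffices to treat $D=\Omega_1$. Let $e\in H_0^1(D)$ be the difference between the discrete and exact extensions of $\zeta_1$. It is $a$-orthogonal to $V_h\cap H_0^1(D)$, and $\|\nabla e\|\le C\|\zeta\|_{E,h}$. By duality, we must prove
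$$
\Big|\int_{\Gamma_2}ge\Big|\le C\varepsilon^b\|\nabla e\|\qquad\text{whenever}\quad\int_{\Gamma_2}g^2r^{1-2b}=1.\tag{13}
$$
By density, we may take $g$ bounded and zero near the vertices.

*Step 1: spreading the load.* Define the local length $\ell=r\min\{1,(\varepsilon/r)^{2b}\}$. It satisfies
$$
\ell\le\varepsilon^{2b}r^{1-2b},\qquad \ell/r\le\varepsilon^br^{-b}.\tag{14}
$$
Fix $c_0\le1/4$ such that every disc $B(X,2c_0r(X))$ with $X\in\overline\Omega$ meets at most one edge of $\mathcal T_0$. Write $r(y)$ and $\ell(y)$ for the values on $\Gamma_2$, and put $t=x+\delta/2$.

Set $\tilde f=g(y)/(c_0\ell(y))$ for $0<t<c_0\ell(y)$, and $\tilde f=0$ elsewhere. On $0<t<c_0r(y)$, the functions $r$ and $\ell$ are comparable to $r(y)$ and $\ell(y)$. By (14), $\int_{\Gamma_2}g^2\ell\le\varepsilon^{2b}$. Therefore
$$
\Big|\int_{\Gamma_2}ge-\int_D\tilde fe\Big|\le\varepsilon^b\|\nabla e\|,\qquad \|\ell\tilde f\|\le C\varepsilon^b.\tag{15}
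$$
Let $z\in H_0^1(D)$ solve $-\nabla\cdot(\nu\nabla z)=\tilde f$.

*Step 2: a weighted energy bound.* For $\varphi\in H^1_0(D)$, apply the one-dimensional Sobolev inequality on each segment $0<t<c_0r(y)$. This gives
$$
\Big|\int_D\tilde f\varphi\Big|\le C\big(\|r^{b-1}\varphi\|+\|r^b\nabla\varphi\|\big)\le C\|r^b\nabla\varphi\|.
$$
The last step uses Hardy's inequality near the vertices, valid because $b>0$, and Poincaré's inequality away from them. Hence $\int\tilde f\varphi=\int F\cdot\nabla\varphi$ for a field $F$ with $\|r^{-b}F\|\le C$. In particular, $\|\nabla z\|\le C$.

In a small disc $B_s$ about a vertex, compare $z$ with the $\nu$-harmonic function that has the same values on $\partial(B_s\cap D)$. By (12), for $0<\vartheta<1$,
$$
\|\nabla z\|_{B_{\vartheta s}}\le C\vartheta^{\alpha_\kappa}\|\nabla z\|_{B_s}+C\|F\|_{B_s}.
$$
Choose $\vartheta$ with $C\vartheta^{\alpha_\kappa-b}\le1/2$, and put $s_k=\vartheta^ks_0$ for a fixed small $s_0$. The numbers $y_k=s_k^{-b}\|\nabla z\|_{B_{s_k}}$ satisfy
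$$
y_{k+1}\le\tfrac12y_k+Cs_k^{-b}\|F\|_{B_{s_k}}.
$$
Since $\sum_ks_k^{-2b}\|F\|^2_{B_{s_k}}\le C\|r^{-b}F\|^2$, we get $\sum_k y_k^2\le C$. Thus
$$
\|r^{-b}\nabla z\|\le C.\tag{16}
$$

*Step 3: approximation.* Each disc $B=B(X,2c_0r(X))$ meets at most one straight jump or boundary segment. Tangential difference quotients and the equation give
$$
\|\nabla^2z\|_{\frac12B}\le C\big(\|\tilde f\|_B+r(X)^{-1}\|\nabla z\|_B\big).
$$
Sum over a Whitney covering by such discs, and use (14)–(16). We obtain
$$
\|\ell\,\nabla^2z\|+\|(\ell/r)\nabla z\|\le C\varepsilon^b.
$$
Since $b\le\beta$, we have $\varepsilon^{2\beta}r^{1-2\beta}\le\ell$ for $r>\varepsilon$. Also $\ell/r\ge1/2$ for $r<2\varepsilon$. Hence (6) gives $z_h$ with $\|\nabla(z-z_h)\|\le C\varepsilon^b$. Finally, $\int\tilde fe=a(z-z_h,e)$, which together with (15) proves (13). ∎

### A.4 Proof of Lemma 9

Put $b=\alpha_\kappa/2$, and consider the Gram determinants
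$$
G_n(\alpha)=\det\Big(\int_\Gamma(K^iv)(K^jv)\,r^{2b-1}\Big)_{0\le i,j<n}.
$$

*Step 1: analytic continuation.* For complex $\alpha$ with $|\alpha-1|<1$, the number $k=\cot(\pi\alpha/4)$ has positive real part. The coefficient $\nu_\alpha/k$ takes the values $k$ and $1/k$, so it is coercive. By the Lax–Milgram theorem, $K$ and $w_0$ depend holomorphically on $\alpha$, and hence so do $v$ and $G_n$.

On the disc $U=\{|\alpha-1|\le1-\alpha_\kappa/2\}$, both $K$ and $v$ are bounded in the norms of $\Lambda$. Thus $|G_n|\le C^{n^2}$ on $U$.

*Step 2: the center of the disc.* At $\alpha=1$ we have $\nu\equiv1$. On the mode $\sin j\pi y$, the operator $K$ exchanges the two interfaces and multiplies by
$$
t_j=\frac{\sinh j\pi(1-\delta/2)}{\sinh j\pi(1+\delta/2)}.
$$
The data $\zeta_\eta$ tend to $\pi$ times the Dirac mass at $P$. By (2), the second component of $v$ is $2\pi\sum_jt_j\sin(j\pi/2)\sin j\pi y$. Hence
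$$
\|s(K)v\|_{L^2(\Gamma)}^2=\pi^2\sum_{j\text{ odd}}t_j^2\big(s(t_j)^2+s(-t_j)^2\big).
$$

The sequence $t_j$ is strictly decreasing, and $t_je^{j\pi\delta}\to1$. So the numbers $t_1,t_3,\dots,t_{2n-1}$, and their mutual distances, are at least $ce^{-2\pi\delta n}$. Lagrange interpolation at these points gives $d_n(1)\ge C^{-n}e^{-2\pi\delta n^2}$. By (1),
$$
G_n(1)\ge C^{-n^2}e^{-4\pi\delta n^3}.
$$

*Step 3: from the center to an interval.* Let $\Phi$ be holomorphic on the closed unit disc, with $|\Phi|\le1$ and $\Phi(0)\ne0$. For $0<t<1$,
$$
\int_{-t}^t\log\frac1{|\Phi(x)|}\,dx\le C(t)\log\frac1{|\Phi(0)|}.
$$
Indeed, $\log(1/|\Phi|)$ is a nonnegative harmonic function plus a sum of Green functions of the disc. Harnack's inequality handles the harmonic part and the terms whose pole has modulus at least $(1+t)/2$. Each remaining term has a uniformly bounded integral, and its value at zero is at least $\log(2/(1+t))$.

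Applying this to $G_n/C^{n^2}$ on $U$ gives
$$
\int_{\alpha_\kappa}^1\log^+\frac1{G_n(\alpha)}\,d\alpha\le C_\kappa\delta n^3+Cn^2.\tag{17}
$$

*Step 4: from determinants to $d_m$.* Let $\alpha\in[\alpha_\kappa,1]$, and let $s$ attain the minimum defining $d_m$. By Lemma 4, $\|q(K)v\|_\Lambda\le C|q|$ for every polynomial $q$. With $\vartheta=b/(1-b)$, Hölder's inequality and (1) give
$$
\|s(K)v\|_{(b)}\le\|s(K)v\|_{L^2(\Gamma)}^{\vartheta}\,\|s(K)v\|_{(b/2)}^{1-\vartheta}\le Cd_m^\vartheta.
$$

The Mahler measure $\mathrm M$ is multiplicative and satisfies $\mathrm M(q)\le|q|\le2^{\deg q}\mathrm M(q)$. Hence $|q|\le4^m|qs|$ when $\deg q<m$. By the first estimate in (8),
$$
\|(qs)(K)v\|_{(b)}\le C|q|\,d_m^\vartheta\le C4^md_m^\vartheta\,|qs|.
$$

Consider the map $q\mapsto q(K)v$ on polynomials of degree less than $2m$, with target norm $\|\cdot\|_{(b)}$. At least $m$ of its singular values are at most $C4^md_m^\vartheta$, and the others are at most $C$. Therefore
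$$
G_{2m}(\alpha)\le C^{m^2}d_m(\alpha)^{2\vartheta m}.
$$
Together with (17), this proves the lemma. ∎
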